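# Implicit Gradient Regularization from a Single Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

A step of gradient descent on a loss $E$ with learning rate $h$ agrees, up to $\mathcal O(h^3)$, with gradient flow on the modified loss $E+\frac h4\|\nabla E\|^2$. This is the implicit gradient regularization theorem of Barrett and Dherin (2021). We prove it by differentiating one curve once. The curve is obtained by following the flow for part of the step and finishing with gradient descent. Unlike the usual proof, ours never computes the acceleration of the flow, expands it in a series, or differentiates the modified vector field. All three assertions of the theorem follow from one identity, and the loss only needs a locally Lipschitz Hessian.

## 1 Introduction

Gradient flow bends with the loss surface as it descends, while gradient descent reads the slope once and then moves in a straight line. Over one step the two paths drift apart. Barrett and Dherin (2021, Theorem 3.1) showed that most of this drift disappears when the flow runs on a loss with a small penalty on the gradient norm. They interpreted this penalty as a regularizer that gradient descent applies implicitly.

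The proofs we know expand the modified flow to second order in time. Since the vector field itself depends on $h$, they then expand again in $h$ and compare the result with the gradient step. The calculation is short, but it passes through the acceleration of the modified flow, which involves third derivatives of the loss that do not appear in the answer. It also leaves a Taylor remainder to be bounded uniformly in $h$.

We avoid both by joining the two endpoints that we want to compare. Follow the flow until time $t$, then spend the remaining time $h-t$ on one gradient step. As $t$ runs from $0$ to $h$, the landing point moves from the gradient descent iterate to the endpoint of the flow. For the modified flow, its velocity is a fixed vector times $\frac h2-t$, up to $\mathcal O(h^2)$. It therefore goes out during the first half of the step and comes back during the second.

We begin by fixing notation (Section 2), and then give the complete proof (Section 3). Sections 4 and 5, which the proof does not use, show that the same derivative gives explicit constants and that our smoothness assumption cannot be relaxed to Hölder continuity.

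## 2 The modified loss and the modified equation

Let $E:\mathbb R^m\to\mathbb R$ be twice continuously differentiable, with a locally Lipschitz Hessian $H$. Every $C^3$ loss qualifies. One step of gradient descent is

$$\theta_n=\theta_{n-1}-h\nabla E(\theta_{n-1}). \tag{1}$$

The modified loss is

$$\widetilde E=E+\frac h4\|\nabla E\|^2. \tag{2}$$

Barrett and Dherin write it as $E+\lambda R_{IG}$, with $\lambda=hm/4$ and $R_{IG}=\|\nabla E\|^2/m$. Put $G=H\nabla E$, which is locally Lipschitz. Since $H$ is symmetric, $\nabla\|\nabla E\|^2=2G$, so

$$\nabla\widetilde E=\nabla E+\frac h2G. \tag{3}$$

We compare gradient descent with equations of the form

$$\dot\theta=-\nabla E(\theta)+hf_1(\theta)+\mathcal O(h^2). \tag{4}$$

Here $f_1$ is a continuous vector field independent of $h$, and the remainder is continuous in $\theta$ and is $\mathcal O(h^2)$ uniformly on bounded sets. The gradient flows of $E$ and $\widetilde E$ both have this form.

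The right side of Equation 4 is bounded on the unit ball around $\theta_{n-1}$, uniformly for small $h$. So for small $h$, solutions starting at $\theta_{n-1}$ exist on $[0,h]$ and stay within $\mathcal O(h)$ of $\theta_{n-1}$. All $\mathcal O$ terms below refer to $h\to0$ and are uniform in $t\in[0,h]$.

**Definition.** *The local error of a solution of Equation 4 starting at $\theta_{n-1}$ is $\|\theta(h)-\theta_n\|$. Equation 4 is a modified equation for gradient descent if the local error is $\mathcal O(h^3)$ from every starting point.*

Backward error analysis defines *the* modified equation as the formal series $-\nabla E+hf_1+h^2f_2+\cdots$ whose truncation at $h^N$ has local error $\mathcal O(h^{N+2})$ for each $N$ (Hairer et al., 2006, Chapter IX). Every truncation with $N\ge1$ satisfies our definition, so part (i) below applies to that series.

## 3 Interpolating between gradient descent and the flow

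The following is Theorem 3.1 of Barrett and Dherin, with "sufficiently differentiable" made precise as in Section 2.

**Theorem 3.1.** *Let $E$ have a locally Lipschitz Hessian.*

*(i) Equation 4 is a modified equation for gradient descent if and only if it has the form $\dot\theta=-\nabla\widetilde E(\theta)+\mathcal O(h^2)$.*

*(ii) Gradient flow on the modified loss, $\dot\theta=-\nabla\widetilde E(\theta)$, has local error $\mathcal O(h^3)$.*

*(iii) Gradient flow on the original loss, $\dot\theta=-\nabla E(\theta)$, has local error $\mathcal O(h^2)$.*

*Proof.* Let $\theta(t)$ solve Equation 4 with $\theta(0)=\theta_{n-1}$, and set

$$u(t)=\theta(t)-(h-t)\,\nabla E(\theta(t)).$$

Then $u(0)=\theta_n$ and $u(h)=\theta(h)$. Differentiate, and use $H\dot\theta=-G+\mathcal O(h)$ and Equation 3:

$$\dot u\;=\;\dot\theta+\nabla E-(h-t)H\dot\theta\;=\;\dot\theta+\nabla\widetilde E+\Big(\frac h2-t\Big)G+\mathcal O(h^2). \tag{5}$$

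All fields here are evaluated at $\theta(t)$. Now $G(\theta(t))=G(\theta_{n-1})+\mathcal O(h)$, and $\frac h2-t$ has integral zero over $[0,h]$. Integrating gives

$$\theta(h)-\theta_n=\int_0^h\big(\dot\theta+\nabla\widetilde E(\theta)\big)\,dt+\mathcal O(h^3). \tag{6}$$

For the modified loss the integrand is zero, which proves (ii). For the original loss it is $\frac h2G$, which proves (iii). In general it is $h(f_1+\frac12G)+\mathcal O(h^2)$. So the local error is $\mathcal O(h^3)$ if $f_1=-\frac12G$. Otherwise, by continuity, it is of exact order $h^2$ from any point where $f_1\ne-\frac12G$. By Equation 3, this proves (i). ∎

**Remark 3.2.** The proof explains the coefficient $h/4$. The remaining time $h-t$ has average $h/2$ over the step, and $G$ is half the gradient of $\|\nabla E\|^2$.

**Remark 3.3.** The iterates also lie *exactly* on a curve satisfying the equation in (i), if the remainder may depend on time. Let $\tilde\theta$ be the flow in (ii) and let $e=\theta_n-\tilde\theta(h)=\mathcal O(h^3)$. The curve $y(t)=\tilde\theta(t)+te/h$ joins $\theta_{n-1}$ to $\theta_n$. Since $\nabla\widetilde E$ is locally Lipschitz uniformly for small $h$, we have $\dot y+\nabla\widetilde E(y)=e/h+\mathcal O(\|e\|)=\mathcal O(h^2)$.

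## 4 Explicit gradient regularization and explicit constants

For gradient flow on the explicitly regularized loss $E+\mu\|\nabla E\|^2$, we have $\dot\theta=-\nabla E-2\mu G$. Substituting this in the first equality of Equation 5 and integrating gives the exact formula

$$\theta(h)-\theta_n=\int_0^h(h-t-2\mu)\,G\,dt+2\mu\int_0^h(h-t)\,HG\,dt. \tag{7}$$

This formula needs only $E\in C^2$. The first weight has mean zero precisely when $\mu=h/4$, and in that case we obtain a bound with no explicit dependence on the number of parameters.

**Proposition 4.1.** *Suppose that on the closed ball of radius $R$ around $\theta_{n-1}$ we have $\|\nabla E\|\le M$ and $\|H\|\le L$, and that $H$ is $\rho$-Lipschitz in operator norm. Let $V=M(1+hL/2)$. If $hV<R$, the gradient flow $\tilde\theta$ of $\widetilde E$ starting at $\theta_{n-1}$ satisfies*

$$\|\tilde\theta(h)-\theta_n\|\le h^3\left(\frac{(L^2+\rho M)V}{12}+\frac{L^2M}{4}\right).$$

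*Proof.* The flow has speed at most $V$ in the ball, so it stays there until time $h$. On the ball, $G$ is $(L^2+\rho M)$-Lipschitz and $\|HG\|\le L^2M$. Take $\mu=h/4$ in Equation 7. Subtracting the constant $G(\tilde\theta(h/2))$ from $G$ does not change the first integral, so its norm is at most

$$(L^2+\rho M)V\int_0^h\Big(t-\frac h2\Big)^2dt=\frac{(L^2+\rho M)Vh^3}{12}.$$

The second term has norm at most $\frac h2\cdot\frac{h^2}2\cdot L^2M$. ∎

As $h\to0$, the constant tends to $\frac13L^2M+\frac1{12}\rho M^2$. The numbers $\frac13$ and $\frac1{12}$ are the coefficients of the next correction $f_2$ (see Rosca et al., 2023).

## 5 The smoothness threshold in a 1-d model

Consider $E(\theta)=\theta+|\theta|^{2+\alpha}$ with $0<\alpha\le1$. Its Hessian is $c|\theta|^\alpha$, where $c=(2+\alpha)(1+\alpha)$.

For $\alpha=1$, the Hessian is Lipschitz and Theorem 3.1 applies. The modified flow has velocity $-E'(\theta)(1+3h|\theta|)$, which has a corner at the origin. As the flow crosses the origin its acceleration does not exist, so the usual expansion is unavailable there. Our proof needs no change.

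For $\alpha<1$, the Hessian is only Hölder continuous and the conclusion fails. Starting from $\theta_{n-1}=0$, the modified flow satisfies $\tilde\theta(t)=-t(1+\mathcal O(h))$, so $G(\tilde\theta(t))=ct^\alpha(1+\mathcal O(h))$. Equation 7 with $\mu=h/4$ gives

$$\tilde\theta(h)-\theta_n=c\int_0^h\Big(\frac h2-t\Big)t^\alpha\,dt+\mathcal O(h^3)=-\frac\alpha2h^{2+\alpha}+\mathcal O(h^3),$$

which is not $\mathcal O(h^3)$.

## 6 Related work

**Implicit gradient regularization:** The theorem and its interpretation are due to Barrett and Dherin (2021). The underlying first-order modified equation for Euler's method is classical (Griffiths and Sanz-Serna, 1986; Hairer et al., 2006). Smith et al. (2021) rederive it as a limit of many small Euler steps and extend it to SGD. Ghosh et al. (2023) and Cattaneo et al. (2024) prove global error bounds for momentum and Adam, assuming four derivatives of the loss.

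**Short derivations:** The shortest derivations we know are the original one and those of Rosca et al. (2023, Section 2.2), Regis and Chewi (2026, Section 4.4.2) and Arditi et al. (2026, Appendix B.1). Each expands the trajectory to second order, computes its acceleration by the chain rule, and keeps the terms of the relevant order in $h$. The closest work to ours is Miyagawa (2022, Theorem 3.1), which gives an exact integral formula for the discretization error. Its integrand is the acceleration of the modified flow, and the correction is then found from a power series. Equations 6 and 7 contain no acceleration.

**Integral representations of the error:** Interpolating between two evolutions is an old idea. It underlies the telescoping argument known as Lady Windermere's fan, the Alekseev–Gröbner formula (see Hairer et al., 1993, for both), and defect-based error analysis (Auzinger et al., 2015). Our curve $u$ is also a variant of the auxiliary function $\theta(t)+(h-t)\dot\theta(t)$ in the textbook proof of Taylor's formula. Putting $-\nabla E(\theta(t))$ in place of $\dot\theta(t)$ makes the curve start exactly at the gradient descent iterate, and it means that only the original gradient is differentiated. We claim no novelty for these devices. Our contribution is their use to prove Theorem 3.1 in this form, which we have not seen elsewhere.

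## 7 Discussion

The earlier derivations are already short, so the saving in lines is modest, and the leading terms that cancel are necessarily the same. The simplification lies in what has to be computed and justified: (i) there is no expansion of the trajectory, and so no Taylor remainder to control; (ii) the modified vector field is never differentiated; and (iii) there is no second expansion in $h$ with terms to regroup. What remains is one use of the product and chain rules, one Lipschitz estimate, and the fact that $\frac h2-t$ has mean zero. As Section 5 shows, this is enough even for losses where the acceleration used by the earlier proofs does not exist.

Like the original theorem, our result concerns one step of full-batch gradient descent and the first correction term. It would be interesting to know whether a similar interpolating curve shortens the analysis of momentum methods, where each step depends on the whole history.
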